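# An Exchange Criterion for Approximating Nash Social Welfare with Bounded Complementarities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask which complementarities allow a constant-factor approximation of the Nash social welfare. We consider valuation classes that contain the additive valuations and have *bounded breadth*, a condition met by subadditive valuations and by every fixed level of the MPH hierarchy. For such a class, the configuration LP has a bounded gap exactly when the logarithms of the valuations satisfy the three-item gross substitutes inequality up to an additive constant. In that case a randomized polynomial-time algorithm achieves a constant factor, given value queries and a constant-factor solver for one agent's budgeted problem.

For uniform hypergraph valuations of bounded rank, which are supermodular, we obtain a dichotomy that needs no oracle. A class satisfying the criterion has a constant-factor approximation, and every other class is NP-hard to approximate within any constant. Failure of the criterion implies the same hardness for classes closed under adding additive valuations.

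## 1 INTRODUCTION

An instance of the Nash social welfare (NSW) problem has $n$ agents, a set $B$ of $m$ indivisible items, and a valuation $v_i:2^B\to\mathbb R_{\ge0}$ for each agent $i$. The goal is to choose disjoint bundles $B_1,\dots,B_n$ maximizing $NSW=(\prod_i v_i(B_i))^{1/n}$. We write $OPT$ for the maximum, and call an allocation $\alpha$-approximate if its NSW is at least $OPT/\alpha$.

When items are never complements, a constant factor is achievable with demand queries [11]. Bebchuk [6] showed that a single supermodular agent can rule out every constant factor. Yet not all complements are harmful. An agent who multiplies her additive values for two disjoint kinds of items is supermodular, and she behaves just like two additive agents.

This paper locates the boundary for valuations whose complementarities have bounded order. It is described by one inequality on three items.

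## 2 PRELIMINARIES

Valuations are monotone, vanish on $\emptyset$, and take integer values at most $2^L$. Logarithms are in base 2. We write $S+a$ and $S-a$ for adding and removing an item, and $p(S)=\sum_{j\in S}p(j)$. An item is *worthless* if it never affects the value.

By a *class* we always mean a family of valuations that contains all additive valuations and is closed under renaming items, deleting items and adding worthless items.

*Classes of valuation functions.*

1. A valuation is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.
2. A *hypergraph valuation of rank $r$* has the form $v(S)=\sum_{T\subseteq S,\,|T|\le r}w(T)$ with $w\ge0$ [1]. It is *uniform* if only sets of size exactly $r$ have nonzero weight. Hypergraph valuations are supermodular.
3. An *MPH-$r$* valuation is a maximum of hypergraph valuations of rank $r$ [14].
4. For an integer $d\ge2$, a valuation has *breadth at most $d$* if, for every $S$ and all pairwise disjoint $D_1,\dots,D_d$,
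$$\max_t v(S\setminus D_t)\ge v(S)/d .$$

Subadditive valuations have breadth at most 2. MPH-$r$ valuations have breadth at most $r+1$, because a hyperedge misses at least one of any $r+1$ disjoint sets.

*The exchange constant.* Let $\kappa(v)\in[1,\infty]$ be the least $K\ge1$ such that
$$v(S+a+b)\,v(S+c)\le K\max\{v(S+a+c)\,v(S+b),\ v(S+b+c)\,v(S+a)\}\tag{1}$$
for all $S$ and all distinct $a,b,c\notin S$, added worthless items included. For a class $\mathcal C$, let $\kappa(\mathcal C)=\sup_{v\in\mathcal C}\kappa(v)$. With $K=1$, (1) is the local condition for gross substitutes [26], written for $\log v$. By monotonicity, (1) follows from
$$v(S+a+b)\le K\max\{v(S+a),v(S+b)\}.\tag{2}$$
In particular, subadditive valuations have $\kappa\le2$.

*Oracles.* A value oracle returns $v(S)$. Given prices $p\ge0$ and a budget, a *$\beta$-budget oracle* returns an affordable bundle whose value is within a factor $\beta$ of the best affordable one. Given $p\ge 0$, a *$\beta$-price oracle* maximizes $\log v(S)-p(S)$ up to an additive $\log\beta$.

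*The configuration LP* [16] has a variable $x_{i,S}\ge0$ for each pair with $v_i(S)>0$:
$$\max\sum_{i,S}x_{i,S}\log v_i(S)\quad\text{s.t.}\quad\sum_Sx_{i,S}=1\ \ \forall i,\qquad\sum_{i,\,S\ni j}x_{i,S}\le1\ \ \forall j .$$
If its optimum is $z$, put $LP=2^{z/n}$. If it is infeasible, put $LP=0$. Then $LP\ge OPT$. The *gap* of a class is the supremum of $LP/OPT$ over its instances with $LP>0$.

## 3 PRIOR WORK

For additive valuations, Lee [21] proved APX-hardness and Cole and Gkatzelis [10] gave the first constant factor. Barman, Krishnamurthy and Vaish [5] reached $e^{1/e}$, and Viswanathan [28] recently went below it. Li and Vondrák [22] obtained a constant for submodular valuations, which Bei et al. [7] brought down to $3.56+\epsilon$.

Dobzinski, Li, Rubinstein and Vondrák [11] gave a constant factor for subadditive valuations with demand queries. Chen et al. [9] treat the weighted subadditive problem. Following [15], they split each LP configuration into one head item and a tail. They allocate the tails by Feige's guiding-tree rounding [13], and charge conflicts between heads and tails to the few matched heads. Our algorithm shares this outline. With complements, however, a head must contain several items, and a tail may be useful only together with its own head.

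For complements, Bebchuk [6] proved hardness for every constant factor with one supermodular agent. Pyne, Viswanathan, Yang and Zick [25] proved it for complementary pairs, by a reduction from bounded-occurrence SAT whose outer form our reduction shares. They also give an approximation in which each agent's utility is first increased by a constant.

Related positive results concern maximizing determinants and real stable polynomials under matroid constraints [2, 8, 23]. They use algebraic structure that we do not assume. Sparse fractional solutions, which we also use, are central in [23].

Our criterion parallels the theorems of Kelso and Crawford [20] and of Gul and Stacchetti [18], which identify gross substitutes as a maximal domain for Walrasian equilibrium. Roughgarden, Talgam-Cohen and Vondrák [27] showed that welfare guarantees for gross substitutes need not survive small perturbations. We know of no earlier criterion for constant-factor approximability of NSW with complements.

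## 4 MAIN RESULT

**Theorem.** Let $\mathcal C$ be a class of bounded breadth.

- The configuration LP has a bounded gap on $\mathcal C$ if and only if $\kappa(\mathcal C)<\infty$.
- If $\kappa(\mathcal C)<\infty$, then NSW has a randomized polynomial-time constant-factor approximation, given value oracles and constant-factor budget oracles. Explicitly given uniform hypergraph valuations of bounded rank need no oracle.
- If $\kappa(\mathcal C)=\infty$, and $\mathcal C$ either consists of uniform hypergraph valuations of bounded rank or is closed under adding additive valuations, then NSW is NP-hard to approximate within any constant.

The positive part recovers a constant factor for subadditive valuations. It also covers supermodular valuations that are not within any factor of a subadditive one, such as the diversity of a bundle in an arbitrary metric.

Our constants are very large, and we do not improve the constant of [11]. For classes with $\kappa(\mathcal C)=\infty$ outside the two families in the last item, we prove only the unbounded gap and leave the complexity open.

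## 5 ALGORITHM AND REDUCTION

### 5.1 The algorithm

Fix a bound $d$ on the breadth, and put $k=(d-1)^2$ and $\delta_q=2^{-26}q^{-4}$. The constant $C_1$ and the constants in $O(\cdot)$ depend only on $d$. We assume $LP>0$, since otherwise every allocation is optimal.

- **Solve the LP** approximately (Lemma 7.2). Index the $N_0$ nonzero variables by $s$. Configuration $s$ has weight $x_s$ and bundle $S_s$, and its agent has valuation $v_s$.

- **Extract cores** (Lemma 7.5). For each $s$, find a *core* $T_s\subseteq S_s$ with $|T_s|\le k$. Also find distributions $\mu_{s,q}$ on subsets of $S_s\setminus T_s$, for $q=1,\dots,m$. Under $\mu_{s,q}$ each item has probability at most $\delta_q$, and every outcome $Y$ satisfies
$$v_s(T_s\cup Y)\ge v_s(S_s)\,(2q)^{-C_1}.\tag{3}$$
Inequality (3) must also hold for $q=m+1$ and $Y=\emptyset$.

- **Sparsify** (Lemma 7.6). Draw a random vector $X$ with mean $x$ and $O(n)$ nonzero entries, which fractionally assigns cores to agents. Let $H=\bigcup_{s:X_s>0}T_s$.

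- **Issue requests.** Call $s$ *heavy* if $x_s\ge1/(mN_0)$. Independently for each heavy $s$ and each $q\le m$, with probability $X_s$, issue a *request* $(s,q,Y)$ with $Y$ drawn from $\mu_{s,q}$. The vector $X$ together with its requests is a *scenario*.

- **Resolve conflicts** (Lemma 7.7). Give each request $(s,q,Y)$ a set $Z\subseteq Y$, so that these sets are pairwise disjoint. The request *fails* if $v_s(T_s\cup Z)<v_s(T_s\cup Y)/d$. It is *spoiled* if it fails or $Z$ meets $H$.

- **Keep one set per configuration.** For each $s$ with $X_s>0$, take its unspoiled request with the smallest index $q_s$, and let $Z_s$ be the set that request received. If there is none, put $q_s=m+1$ and $Z_s=\emptyset$. Agent $i$ gets the union $R_i$ of the sets $Z_s$ of her configurations.

- **Auction the core items** (Lemma 7.11). Distribute $H$ by an ascending auction in which agent $i$ values a set $P$ at $\log v_i(R_i\cup P)$.

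Sparsity lets an agent keep a tail for all her surviving configurations at once, before she knows which core items she will get. Only the last step uses the exchange constant.

### 5.2 The reduction

**Definition 5.1.** Consider a group of at most five agents who value only some private items and three *ports* $a,b,c$. For a set $P$ of ports, let $F(P)$ be the largest product of their values when they share $P$ and the private items. For $\Lambda\ge1$, the group is a *$\Lambda$-switch* if there is $W>0$ such that $F(ab),F(c)\ge W$ and one of the following holds:

- $F(a)=F(b)=0$;
- $F(a),F(b)\le W/\Lambda$ and $F(abc)\le32W$.

**Example 5.2.** One agent with hyperedges $\{a,b\}$ and $\{c\}$ of weight $\Lambda$, and a private item of weight 1, is a $\Lambda$-switch.

The reduction starts from a CNF formula with $N$ variables and clauses of size at most three. Each variable occurs twice with one sign and once with the other.

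- **Items.** Create one item for each occurrence of a variable.
- **Variable agents.** Give each variable its own copy of a fixed switch. The ports $a,b$ are its two occurrences of equal sign, and $c$ is the third.
- **Clause agents.** Give each clause an additive agent who values each occurrence in that clause at 1 and everything else at 0.

## 6 MAIN THEOREM

**Theorem 6.1.**

(a) Fix $d$. Suppose all valuations have breadth at most $d$, exchange constant at most $K<\infty$, value oracles, and $\beta$-price or $\beta$-budget oracles. The algorithm of Section 5.1 runs in expected time polynomial in $n,m,L,\log\beta$. For a constant $C_d$, it achieves
$$\mathbb E[NSW]\ge\frac{LP}{C_d\,\beta\,K^{2d^4}} .$$

(b) Every class $\mathcal C$ has gap at least $\kappa(\mathcal C)^{1/6}/2$.

(c) For fixed $r$ and $K$, explicitly given uniform hypergraph valuations of rank at most $r$ with $\kappa\le K$ have polynomial-time $\beta$-price oracles, where $\beta$ depends only on $r$ and $K$.

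(d) Let $\kappa(\mathcal C)=\infty$. Suppose that $\mathcal C$ consists of uniform hypergraph valuations of bounded rank, or that $v+u\in\mathcal C$ whenever $v\in\mathcal C$ and $u$ is additive. Then for every constant $\alpha$, finding an $\alpha$-approximate allocation over $\mathcal C$ is NP-hard. Each hard valuation depends on a constant number of items, so oracles do not help.

Parts (a) and (b) place the gap of a class of breadth at most $d$ between $\kappa(\mathcal C)^{1/6}/2$ and $C_d\,\kappa(\mathcal C)^{2d^4}$. Together with (c) and (d), this gives the theorem of Section 4.

**Corollary 6.2.** For fixed $r$, NSW has a randomized polynomial-time constant-factor approximation for any mixture of:

1. subadditive valuations with value and demand queries;
2. diversity valuations $v(S)=\sum_{\{a,b\}\subseteq S}\lambda_a\lambda_b\operatorname{dist}(a,b)$, where each agent has her own metric and weights $\lambda\ge0$;
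3. determinant valuations $v(S)=\det\sum_{j\in S}z_jz_j^{\top}$, where each agent has her own vectors $z_j\in\mathbb Z^r$.

*Proof.* Demand queries give a $(2+\epsilon)$-budget oracle for subadditive valuations [3]. The other two kinds are uniform hypergraph valuations, the last by the Cauchy–Binet formula. By Lemma 7.12 and Theorem 6.1(a), it suffices to check conditions (Z) and (F) of Section 7.3, the latter for $|S|$ equal to the rank minus two.

For diversity, the triangle inequality and implication (4) give (F) with constant 4. If $v(S+c)>0$, then $S$ contains an item $j$ of positive weight. If also $v(S+a)=v(S+b)=0$, then all positive-weight items of $S+a+b$ are at distance zero from $j$, so $v(S+a+b)=0$. This proves (Z).

For determinants, the three-term Grassmann–Plücker identity gives (F) with constant 4. If $S+c$ and $S+a+b$ both span $\mathbb R^r$, then so does $S+a$ or $S+b$. This proves (Z). ∎

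The bound on breadth cannot be dropped. Products of additive valuations on disjoint item sets have $\kappa\le2$. Taking such a product over $t$ copies of an additive instance turns an $\alpha$-approximation into an $\alpha^{1/t}$-approximation for some copy. So by [21] they admit no constant factor unless P = NP.

## 7 PROOF OF MAIN THEOREM

### 7.1 The LP and the cores

In Sections 7.1 and 7.2, all valuations have breadth at most $d$.

**Lemma 7.1.** A $\beta$-budget oracle yields an $O(\beta)$-price oracle.

*Proof.* Let $S$ maximize $\log v-p$, and put $\ell=\lceil\log d\rceil$. Removing a subset of price greater than $\ell$ from $S$ leaves value less than $v(S)/d$. So $S$ does not contain $d$ disjoint such subsets.

Hence the set $T$ of items in $S$ of price greater than $\ell$ has $|T|<d$. Also $p(S\setminus T)\le2d\ell$, since otherwise we could greedily form $d$ groups with prices in $(\ell,2\ell]$. Try the budget $p(T)+2d\ell$ for every set $T$ of size less than $d$. One answer has value at least $v(S)/\beta$ and price at most $p(S)+2d\ell$. ∎

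**Lemma 7.2.** With $\beta$-price oracles, a feasible LP solution of value at least $n(\log LP-\log\beta-O(1))$ can be found in polynomial time.

*Proof.* Round the objective coefficients down to integers, and let $z\in[0,nL]$ be the new optimum. For an integer $\tau$, run the ellipsoid method [17] on the dual system
$$p\ge0,\qquad\sum_iu_i+p(B)\le\tau,\qquad u_i+p(S)\ge\lfloor\log v_i(S)\rfloor,$$
testing only the bundles returned by the oracles.

If it reaches a point where no violation is found, raising each $u_i$ by $\log\beta+1$ gives a feasible dual solution. Then $z\le\tau+n(\log\beta+1)$. Otherwise it produces an infeasible subsystem of polynomial size. By duality, the corresponding columns support a primal solution of value greater than $\tau$. Try all integers $\tau$ between $-n(\log\beta+3)$ and $nL$. ∎

Put $\gamma=\lceil2d\ln d\rceil$ and $C=d+\gamma d^d$.

**Lemma 7.3.** Given a set $S$ and pairwise disjoint sets $D_1,\dots,D_q$, one can efficiently remove all but at most $d-1$ of the $D_t$ from $S$ while keeping value at least $v(S)q^{-\gamma}$.

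*Proof.* While $q'\ge d$ sets remain, divide them into $d$ groups of at least $q'/(2d)$ sets each. Some group can be removed at a loss of a factor at most $d$. There are at most $2d\ln q$ steps. ∎

The next lemma shows that protecting a constant number of items makes a bundle robust to deletions of all sizes.

**Lemma 7.4.** Every $S$ contains a set $T$ with $|T|\le k$ such that
$$v(S\setminus E)\ge v(S)(|E|+1)^{-C}\quad\text{for all }E\subseteq S\setminus T.$$

*Proof.* Call $E\subseteq S$ a *blocker* if it violates this inequality. Blockers are nonempty. Suppose that every $T\subseteq S$ with $|T|\le k$ is disjoint from some blocker, and let $E(T)$ be a smallest such blocker.

For $0\le t\le d-1$, let $b_t$ be the maximum of $|E(T)|+1$ over $|T|\le t(d-1)$, and let $U_t$ attain it. Then $2\le b_0\le b_1\le\cdots$. Define
$$J_0=E(\emptyset),\qquad J_t=J_{t-1}\cup\bigcup_{T\subseteq J_{t-1},\ |T|<d}E(T\cup U_{t-1}).$$
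We have $|J_t|+1\le(|J_{t-1}|+1)^{d-1}b_t$, so $|J_t|+1\le b_t^{\,d^t}$ by induction.

The $d$ layers $J_0,\ J_1\setminus J_0,\dots,J_{d-1}\setminus J_{d-2}$ are disjoint. So one of them can be removed from $S$ at a loss of a factor at most $d$. It is not the blocker $J_0$, because $2^C\ge d$. Say it is $J_t\setminus J_{t-1}$.

Remove that layer, and apply Lemma 7.3 to the singletons of $J_{t-1}$. We obtain $S'\subseteq S$ such that $T=S'\cap J_t$ lies in $J_{t-1}$, has $|T|<d$, and
$$v(S')\ge v(S)\,d^{-1}|J_{t-1}|^{-\gamma}\ge v(S)\,b_{t-1}^{-C}.$$
The blocker $E=E(T\cup U_{t-1})$ lies in $J_t$ and avoids $T$, so $S'\subseteq S\setminus E$. It also avoids $U_{t-1}$, so $|E|+1\ge b_{t-1}$. Thus $v(S\setminus E)\ge v(S)(|E|+1)^{-C}$, a contradiction. ∎

**Lemma 7.5.** The cores and distributions required in Section 5.1 can be found in polynomial time.

*Proof.* Fix $S=S_s$ and take $T$ from Lemma 7.4. The choice $E=S\setminus T$ gives (3) for $q=m+1$. If $T=S$ we may always take $Y=\emptyset$, so assume $T\ne S$.

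Fix $q\le m$ and put $\eta=\delta_q/(2d)$. Let $\pi$ be any probability vector on $S\setminus T$. Delete the at most $1/\eta$ items with $\pi(j)>\eta$. Split the rest of $S\setminus T$ into at most $1+1/\eta$ parts of mass at most $2\eta$, and apply Lemma 7.3 to these parts. What remains is $T\cup Y$ with
$$\pi(Y)<\delta_q,\qquad v(T\cup Y)\ge v(S)(1+1/\eta)^{-C-\gamma}.$$
This implies (3) for a suitable $C_1\ge C$.

Use this procedure as a separation oracle for the empty set of probability vectors that have $\pi(Y)\ge\delta_q$ for every $Y$ satisfying (3). The ellipsoid method returns polynomially many sets $Y$ such that every $\pi$ has $\pi(Y)<\delta_q$ for one of them. By the minimax theorem, some distribution on these sets has all marginals at most $\delta_q$, and a linear program finds it.

To find $T$, try every set of size at most $k$. Discard a candidate if (3) fails for $q=m+1$ or for a generated set $Y$. The set from Lemma 7.4 is never discarded, and any surviving candidate has the required properties. ∎

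### 7.2 Allocating the items outside the cores

The next lemma is a dependent rounding that stops early in order to keep correlations small, in the spirit of [4, 19].

**Lemma 7.6.** One can sample in polynomial time a vector $X\ge0$ such that:

1. each agent's entries sum to 1, and $\sum_{s:j\in T_s}X_s\le1$ for each item $j$;
2. $X$ has $O(n)$ nonzero entries;
3. $\mathbb E X=x$, and $\mathbb E[X_sX_t]\le e^{16}x_sx_t$ for $s\ne t$.

*Proof.* The loads $\sum_{s:j\in T_s}x_s$ are at most 1 and sum to at most $kn$. Starting from singletons, merge groups of items while some two groups have total load at most 1. At most $2kn+1$ groups remain.

We preserve each agent's sum, and for each group $G$ the sum $\sum_s|T_s\cap G|X_s$. This guarantees property 1. Write these $h=O(n)$ equations as $MX=Mx$.

Start from $X=x$. While the support has size $\nu\ge4h$, perform the following round. Choose $\lfloor\nu/4h\rfloor$ disjoint blocks of $4h$ support coordinates uniformly at random, and split each block into two halves. On each half, find a vertex of the polytope of vectors $w$ supported there with $Mw=0$ and $|w_s|\le X_s$. At least $h$ coordinates are tight. After possibly negating $w$, at least $h/2$ of them have $w_s=-X_s$. If $w',w''$ are the two vectors of a block, add $\pm(w'-w'')$ to $X$, with an independent fair sign for each block.

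A round preserves nonnegativity, the equations and the mean. Either sign zeroes at least $h/2$ coordinates of each block, so the support shrinks to at most $15\nu/16$. Bit lengths grow by an additive polynomial per round, since $M$ is a fixed integer matrix.

Two coordinates share a block with probability at most $4h/\nu$. So a round multiplies $X_sX_t$ by at most $1+4h/\nu$ in conditional expectation. Therefore $X_sX_t\exp(-\sum4h/\nu)$, with the sum over completed rounds, is a supermartingale. That sum never exceeds $\sum_{i\ge0}(15/16)^i=16$, which gives property 3. ∎

We now adapt Feige's guiding tree [13]. The version below needs only the pairwise bound just proved, rather than independence between agents.

**Lemma 7.7.** Conflicts can be resolved in expected polynomial time so that, conditioned on being issued, a request $(s,q,Y)$ fails with probability at most $d/(2q^2)$.

*Proof.* Define a random tree whose nodes alternate between scenarios and requests. Its root is the actual scenario. Each scenario has a child node for each of its requests other than its parent. A request $\rho=(s,q,Y)$ has $2q^2-1$ children, which are independent scenarios conditioned on containing $\rho$. Every scenario gets an independent uniform label in $[0,1]$.

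For an item $j$, let $\mathcal T_j$ be the component of the root after deleting all requests whose set does not contain $j$. In a scenario conditioned on $\rho$, a request with indices $(t,q')\ne(s,q)$ is present with probability $\mathbb E[X_sX_t]/x_s$. This is at most $e^{16}x_t$ for $t\ne s$, and at most 1 for $t=s$. Hence the expected number of scenarios two levels below it in $\mathcal T_j$ is at most
$$\Big(1+e^{16}\sum_{t:\,j\in S_t}x_t\Big)\sum_{q'}2q'^2\delta_{q'}\le(1+e^{16})\,2^{-25}\cdot1.65<\tfrac12 .$$
The same bound holds at the root. So $\mathcal T_j$ is almost surely finite, and has at most two scenarios in expectation.

Orient $\mathcal T_j$ toward its scenario of smallest label. A request *wins* $j$ in an adjacent scenario if their edge points from the scenario to the request. Give each actual request the items it wins in the root. The root has at most one outgoing edge in each $\mathcal T_j$, so these sets are disjoint.

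Now condition on the root containing $\rho=(s,q,Y)$. For each $j\in Y$, the node $\rho$ has exactly one outgoing edge, so it loses $j$ in exactly one of its $2q^2$ adjacent scenarios. The sets lost in these scenarios are therefore disjoint. By the breadth condition for $T_s\cup Y$, the request fails in fewer than $d$ of them. The $2q^2$ branches at $\rho$, including the root's, are independent and identically distributed, and the orientation rule does not depend on which scenario is the root. The failure bound follows by symmetry.

Only the union of the $\mathcal T_j$ must be generated, and only the relative order of the labels matters. To sample a scenario conditioned on $\rho$, redraw until a request with indices $(s,q)$ appears, then replace its set by $Y$. As $s$ is heavy, this takes at most $mN_0$ trials in expectation. ∎

**Lemma 7.8.** The sets $Z_s$ are pairwise disjoint, avoid $H$, and satisfy
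$$\mathbb E\sum_sX_s\log v_s(T_s\cup Z_s)\ge\sum_sx_s\log v_s(S_s)-O(n).$$

*Proof.* The first two properties hold by construction. By (3), $v_s(T_s\cup Z_s)\ge v_s(S_s)(2q_s)^{-C_1}/d$. Since $\mathbb EX=x$, it suffices to show that $\mathbb E\sum_sX_s\log q_s=O(n)$. Configurations that are not heavy contribute at most $\log(m+1)/m\le1$.

For heavy $s$ with $X_s>0$, let $g_s$ be its number of spoiled requests. At most $|H|=O(n)$ requests receive a set meeting $H$, because the sets are disjoint. The expected number of failures is at most $\sum_sx_s\sum_qd/(2q^2)\le dn$. Thus $\mathbb E\sum_sg_s=O(n)$.

Extend the sequence of coins that issue the requests of $s$ to all $q\ge1$, and let $\tau_{s,g}$ be the position of the $g$-th success. Then $q_s\le\tau_{s,g_s+1}$. Put $W_s=\sum_{g\ge1}2^{-g}\tau_{s,g}$, so that
$$\log q_s\le g_s+1+\log W_s,\qquad\mathbb E[W_s\mid X]=2/X_s .$$
By Jensen's inequality, $\mathbb E[X_s\log W_s\mid X]\le X_s\log(2/X_s)\le2$. Summing over the $O(n)$ nonzero entries of $X$ completes the proof. ∎

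### 7.3 Allocating the core items

We use two conditions, for distinct items $a,b,c,f\notin S$:

- **(Z)** If $v(S+a+b)>0$ and $v(S+c)>0$, then $v(S+a)>0$ or $v(S+b)>0$.
- **(F)** $v(S+a+b)\,v(S+c+f)\le K'\max\{v(S+a+c)\,v(S+b+f),\ v(S+a+f)\,v(S+b+c)\}$.

**Lemma 7.9.** If $\kappa(v)\le K<\infty$, then $v$ satisfies (Z), and satisfies (F) with $K'=K^2$.

*Proof.* Condition (Z) is immediate from (1). For (F) we use a standard fact from hyperbolic geometry. If a symmetric function $\phi\ge0$ satisfies $\phi(xy)\le K\max\{\phi(xz),\phi(yz)\}$ for all distinct $x,y,z\in\{a,b,c,f\}$, then
$$\phi(ab)\phi(cf)\le K^2\max\{\phi(ac)\phi(bf),\ \phi(af)\phi(bc)\}.\tag{4}$$
To see this, assume by symmetry that $\phi(ac)$ is the largest of the four values on the right. Then $\phi(ab),\phi(cf)\le K\phi(ac)$. If either is also at most $K\phi(bf)$, we are done. Otherwise $\phi(ab)\le K\phi(af)$ and $\phi(cf)\le K\phi(bc)$.

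Assume that the left side of (F) is positive, and put $U=S+a+b+c+f$. Then $v(U-x)>0$ for each of the four items $x$. Define
$$\phi(xy)=\frac{v(U-x-y)}{v(U-x)\,v(U-y)}.$$
Inequality (1) with base set $U-x-y-z$ is the hypothesis on $\phi$. Multiplying (4) by $\prod_xv(U-x)$ gives (F). ∎

The next proof follows the local exchange theorem for valuated matroids [24], keeping track of the error.

**Lemma 7.10.** Suppose $v$ satisfies (Z), and satisfies (F) with $K'\ge1$ whenever $|S|=\ell-2$. For all sets $P,Q$ of size $\ell$ and every $a\in P\setminus Q$, there is $b\in Q\setminus P$ with
$$v(P)v(Q)\le K'^{\,|P\setminus Q|-1}\,v(P-a+b)\,v(Q-b+a).$$

*Proof.* We first prove a claim about sets of any size: if $v(P),v(Q)>0$ and $|Q|>|P|$, then $v(Q-b)>0$ for some $b\in Q\setminus P$. Induct on $|P\setminus Q|$. If $P\subseteq Q$, use monotonicity. Otherwise take $c\in P\setminus Q$. Applying the induction hypothesis twice, starting from $Q+c$, gives $b,b'\in Q\setminus P$ with $v(Q+c-b-b')>0$. Now apply (Z) with $S=Q-b-b'$.

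For the lemma, assume $v(P)v(Q)>0$ and induct on $t=|P\setminus Q|$. The case $t=1$ is trivial. Otherwise take $a'\in P\setminus Q$ different from $a$, and fix $\eta>0$. For $b\in Q\setminus P$ put $w_b=v(P-a+b)+\eta$, and let $M=\max_bw_b\,v(Q-b+a)$.

Choose $b'\in Q\setminus P$ maximizing $w_{b'}v(Q-b'+a')$, and put $Q'=Q-b'+a'$. The claim, applied to $P$ and $Q+a'$, gives $v(Q')>0$. By induction there is $b\in Q'\setminus P$ with
$$v(P)v(Q')\le K'^{\,t-2}\,w_b\,v(Q'-b+a).$$
Condition (F) with $S=Q-b-b'$ gives
$$w_b\,v(Q'-b+a)\,v(Q)\le K'\max\{w_b\,v(Q-b+a)\,v(Q'),\ \ w_b\,v(Q-b+a')\,v(Q-b'+a)\}.$$
Both terms of the maximum are at most $M\,v(Q')$, the second by the choice of $b'$. Combining the two displays and cancelling $v(Q')$ yields $v(P)v(Q)\le K'^{\,t-1}M$. Let $\eta\to0$. ∎

We finish with an auction in the style of [20]. An agent may bid many times, but we show that she incurs the exchange error only once for each item she finally holds.

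**Lemma 7.11.** Suppose all exchange constants are at most $K$. In polynomial time, $H$ can be distributed so that the final bundles $B_i\supseteq R_i$ satisfy
$$\sum_i\log v_i(B_i)\ge\sum_sX_s\log v_s(T_s\cup Z_s)-n(2k^2\log K+k).$$

*Proof.* Add $k$ worthless items per agent to $H$, and call the result $\Omega$. Pad each core to size exactly $k$ with its agent's worthless items. Every item still has load at most 1 under $X$.

For $k$-sets $P\subseteq\Omega$, put $g_i(P)=\log v_i(R_i\cup P)$. By Lemmas 7.9 and 7.10, $g_i$ satisfies the exchange inequality with additive error $\epsilon=2k\log K$. Put $\Delta=k(\epsilon+1)$. We may assume $K\le4^L$.

Prices start at zero. Agent $i$ keeps a $k$-set $P_i$ with $g_i(P_i)$ finite, initially one of her padded cores in the support of $X$. She *owns* a subset $O_i\subseteq P_i$, initially empty. While some agent $i$ has an item $a\in P_i\setminus O_i$:

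- she picks $b\in\Omega\setminus(P_i-a)$ maximizing $g_i(P_i-a+b)-p(b)$, where $b=a$ is allowed;
- she replaces $P_i$ by $P_i-a+b$ and becomes the owner of $b$;
- the price $p(b)$ rises by 1.

A previous owner of $b$ loses ownership but keeps $b$ in her $k$-set. Every item of positive price always has an owner.

*Claim.* At any time, for every agent $i$ and every $k$-set $Q$ with $g_i(Q)$ finite, there is a $k$-set $Q'\supseteq O_i$ with $g_i(Q')-p(Q')\ge g_i(Q)-p(Q)-\Delta$.

List $O_i$ as $b_1,b_2,\dots$ in order of last acquisition, and let $P^t$ be the set $P_i$ just after the last acquisition of $b_t$. It contains $b_1,\dots,b_t$. Since $b_t$ was chosen, its price has risen by exactly 1 and no price has fallen. So at current prices,
$$g_i(P^t-b_t+y)-p(y)\le g_i(P^t)-p(b_t)+1\qquad\text{for all }y\notin P^t.$$
Suppose $Q$ contains $b_1,\dots,b_{t-1}$ but not $b_t$. Exchange between $P^t$ and $Q$ gives $y\in Q\setminus P^t$ with
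$$g_i(Q-y+b_t)\ge g_i(Q)+g_i(P^t)-g_i(P^t-b_t+y)-\epsilon\ge g_i(Q)+p(b_t)-p(y)-\epsilon-1.$$
Thus $b_t$ can be inserted at a loss of at most $\epsilon+1$, without removing $b_1,\dots,b_{t-1}$. Doing this for each $t$ proves the claim.

*Running time.* Finite values of $g_i$ lie in $[0,L]$, so the claim implies $p(O_i)\le p(Q)+L+\Delta$. Consider a step in which $i$ takes $b$, and let $p$ be the prices before it. Apply this bound to $i$ after the step and to all other agents before it, and average $Q$ over the padded cores with weights $X_s$. We get
$$p(\Omega)+p(b)+1\le p(\Omega)+1+n(L+\Delta).$$
No price therefore exceeds $1+n(L+\Delta)$, and the number of steps is polynomial.

*Value.* At termination the sets $P_i=O_i$ are disjoint, and the claim holds with $Q'=P_i$. Averaging as before gives
$$\sum_ig_i(P_i)-p(\Omega)\ge\sum_sX_s\log v_s(T_s\cup Z_s)-p(\Omega)-n\Delta.$$
Take $B_i=R_i\cup(P_i\cap H)$. ∎

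Lemmas 7.1, 7.2, 7.8 and 7.11 give
$$\mathbb E\log NSW\ge\log LP-\log\beta-2k^2\log K-O(1).$$
Jensen's inequality now proves Theorem 6.1(a).

### 7.4 Uniform hypergraph valuations

**Lemma 7.12.** Let $v$ be a uniform hypergraph valuation of fixed rank $r$. Suppose it satisfies (Z), and satisfies (F) with a fixed $K'\ge1$ whenever $|S|=r-2$. Then $\kappa(v)\le2+r(r!)^2K'^{\,r}$. Moreover, $v$ has a polynomial-time $\beta$-price oracle with $\beta$ depending only on $r$ and $K'$.

*Proof.* Additive valuations have $\kappa\le2$. They also have a constant-factor price oracle, by Lemma 7.1 and the standard 2-approximation for knapsack. So let $r\ge2$.

For a tuple of sets $\mathbf P=(P_1,\dots,P_r)$ define
$$V(\mathbf P)=\sum_{j_1\in P_1,\dots,j_r\in P_r}v(\{j_1,\dots,j_r\}).$$
Terms with a repeated item vanish. The function $V$ is symmetric and additive in each entry, and $V(\mathbf P)\le r!\,v(\bigcup_tP_t)$. We also have
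$$V(\mathbf P)V(\mathbf Q)\le K'^{\,r}\sum_{t=1}^rV(Q_t,P_2,\dots,P_r)\;V(Q_1,\dots,Q_{t-1},P_1,Q_{t+1},\dots,Q_r).\tag{5}$$
For tuples of singletons with a positive left side, this is trivial if $P_1$ equals some $Q_t$, and follows from Lemma 7.10 otherwise. Summing over singletons gives the general case.

*The exchange constant.* Let $M$ be the maximum in (1). Let $w_{ab}$ be the total weight of the hyperedges in $S+a+b$ that contain both $a$ and $b$. Apply (5) to $\mathbf P=(\{a\},\{b\},S,\dots,S)$ and $\mathbf Q=(S+c,S,\dots,S)$. The left side is at least $w_{ab}\,v(S+c)$, and each of the $r$ products on the right is at most $(r!)^2M$. Since
$$v(S+a+b)\le v(S+a)+v(S+b)+w_{ab},\qquad(v(S+a)+v(S+b))\,v(S+c)\le2M,$$
the bound on $\kappa(v)$ follows.

*The oracle.* Put $G(\mathbf P)=\log V(\mathbf P)-\sum_tp(P_t)$. The union $S$ of the entries of any tuple satisfies $\log v(S)-p(S)\ge G(\mathbf P)-\log r!$. Conversely, a random partition of a set $S$ into $r$ parts has $\mathbb EV=r!\,r^{-r}v(S)$. It therefore suffices to maximize $G$ up to an additive constant.

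Start from the best tuple of singletons, which is within $r\log m$ of the maximum. Use the additive price oracle to replace one entry at a time, as long as this increases $G$ by at least 1. We reach a tuple $\mathbf Q$ that no single replacement improves by more than a constant.

By (5) and symmetry, any entry of any tuple $\mathbf P$ can now be replaced by some entry of $\mathbf Q$ at a constant loss in $G$. Do this for all $r$ entries of an optimal tuple. It follows that the best of the $r^r$ tuples formed from entries of $\mathbf Q$ is within a constant of the maximum. ∎

Together with Lemma 7.9, this proves Theorem 6.1(c).

### 7.5 Lower bounds

For a fixed base set $S$, we abbreviate $v(S+a+b)$ to $u(ab)$, and similarly for other sets of added items. We delete all items of $v$ other than $S$ and those named.

**Lemma 7.13.** If $v\in\mathcal C$ has $\kappa(v)>K\ge1$, then $\mathcal C$ has gap at least $K^{1/6}/2$.

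*Proof.* Take a violation of (1). Put $U=u+\eta$, with $\eta>0$ so small that
$$u(ab)u(c)>KM^2,\qquad\text{where }M^2=\max\{U(ac)U(b),\ U(bc)U(a)\}.$$
Choose positive weights with
$$w_c^2=\frac{U(ac)U(bc)}{U(a)U(b)}\ge1,\qquad\frac{w_a}{w_b}=\frac{U(a)\,w_c}{U(bc)} .$$
Agent 1 has valuation $v$. Agent 2 is additive and values $a,b$ at $w_a,w_b$. Agent 3 is additive and values $c$ at $w_c$ and a new item $z$ at 1.

In the LP, put weight $1/2$ on each of $S+a+b$ and $S+c$ for agent 1, on $\{a\}$ and $\{b\}$ for agent 2, and on $\{c\}$ and $\{z\}$ for agent 3. This shows that $LP^3\ge\sqrt{u(ab)u(c)\,w_aw_bw_c}$.

In an allocation with positive NSW, agent 2 holds $a$ or $b$. By monotonicity,
$$OPT^3\le4\max\{U(a)w_bw_c,\ U(bc)w_a,\ U(b)w_aw_c,\ U(ac)w_b\}.$$
Our weights make the first two terms equal and the last two equal. Taking geometric means, each is at most $M\sqrt{w_aw_bw_c}$. Hence $(LP/OPT)^3\ge\sqrt K/4$. As $4^{1/3}<2$, there is room to make the weights rational and then scale them to integers. ∎

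Since every gap is at least 1, this proves Theorem 6.1(b).

**Lemma 7.14.** If valuations from $\mathcal C$ form a $\Lambda$-switch for every $\Lambda$, then NSW over $\mathcal C$ is NP-hard to approximate within any constant.

*Proof.* Feige [12] showed that, for 3-CNF formulas in which every variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses.

Replace each variable by five copies, one per occurrence, joined by a cycle of implications. The result has the form required in Section 5.2. An assignment violating $t$ new clauses yields one violating at most $5t$ original clauses. So, for an absolute $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\epsilon_0N$ clauses.

The instance of Section 5.2 has at most $3N$ clause agents, so $n\le8N$. If the formula is satisfiable, give each switch its false occurrences and each clause its true ones. The product of all values is at least $W^N$.

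In the other case, consider an allocation with positive product. Call a switch *broken* if it holds neither $c$ nor both of $a,b$. For each unbroken switch, make false a literal all of whose occurrences it holds. Set the other variables arbitrarily. Every clause agent holds one of her occurrences, and that occurrence is true unless its switch is broken. Hence at least $\epsilon_0N/3$ switches are broken.

This is impossible for a switch of the first kind. For the second kind, the product is at most $3^{3N}(32W)^N\Lambda^{-\epsilon_0N/3}$. For large $\Lambda$, the two cases thus differ in NSW by a factor of at least $(\Lambda^{\epsilon_0/3}/864)^{1/8}$, which is unbounded. ∎

**Lemma 7.15.** Let $\mathcal C$ be closed under adding additive valuations. Then $\kappa(\mathcal C)<\infty$ if and only if (2) holds throughout $\mathcal C$ for some constant. If $\kappa(\mathcal C)=\infty$, then $\mathcal C$ has a $\Lambda$-switch for every $\Lambda$.

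*Proof.* We know that (2) implies (1). Suppose (2) fails for every constant. Given $\Lambda\ge1$, take $v,S,a,b$ with $W=u(ab)>\Lambda\max\{u(a),u(b)\}$. Add a new item $c$ of additive value $W$. The resulting agent, with $S$ private, is a $\Lambda$-switch with $F(abc)=2W$. Her exchange constant is at least $\Lambda/2$. ∎

**Lemma 7.16.** Let $\mathcal C$ consist of uniform hypergraph valuations of bounded rank. If $\kappa(\mathcal C)=\infty$, then $\mathcal C$ has a $\Lambda$-switch for every $\Lambda$.

*Proof.* A valuation violating (Z), with $S$ private, is a switch of the first kind. So assume that (Z) holds throughout $\mathcal C$. By Lemma 7.12, for every $\Lambda\ge1$ there are $v\in\mathcal C$ of some rank $r$, a set $S$ of size $r-2$, and four items with
$$u(ab)u(cf)>\Lambda^2\max\{U(ac)U(bf),\ U(af)U(bc)\},$$
where again $U=u+\eta$ for a small $\eta>0$. Note that $u(P)=0$ when $|P|<2$.

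Write $w_P=\prod_{j\in P}w_j$, and choose positive weights with
$$\frac{u(ab)}{w_{ab}}=\frac{u(cf)}{w_{cf}}=:\omega,\qquad\frac{U(ac)}{w_{ac}}=\frac{U(bf)}{w_{bf}},\qquad\frac{U(af)}{w_{af}}=\frac{U(bc)}{w_{bc}} .$$
In logarithms these are three independent linear equations, so a solution exists. Taking geometric means shows that the last four ratios are at most $\omega/\Lambda$.

The equations survive multiplying all weights by a common factor. Taking that factor large, we may assume that all $w_j\ge1$, and that $u(P)/w_P\le\omega/\Lambda$ for every $P\subseteq\{a,b,c,f\}$ other than $\{a,b\}$ and $\{c,f\}$.

For each $j\in\{a,b,c,f\}$, add an additive agent who values $j$ at $w_j$ and a new item $j'$ at 1. The ports are $a',b',c'$, and all other items, including $f'$, are private.

Suppose the agent with valuation $v$ holds $S\cup P$. A positive product requires the group to hold $j'$ for each $j\in P$. In that case the best product lies between $u(P)\,w_{abcf}/w_P$ and 16 times this quantity. With $W=\omega\,w_{abcf}$ we obtain
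$$F(a'b'),F(c')\ge W,\qquad F(a'b'c')\le16W,\qquad F(a'),F(b')\le16W/\Lambda .$$
After making the weights rational and scaling, the group is a $(\Lambda/32)$-switch for $\Lambda\ge32$. As $\Lambda$ was arbitrary, the lemma follows. ∎

For each approximation factor the switch is a fixed finite object, so every valuation in the reduction depends on a constant number of items. Lemmas 7.14–7.16 therefore give Theorem 6.1(d), and the proof of Theorem 6.1 is complete. ∎
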